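# The Exact Order of Convergence of Analytic Iterative Schemes for Systems from Almost Every Nearby Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $x_{n+1}=\Phi(x_n)$ be a real analytic scheme in $\mathbb R^N$ with a fixed point $\gamma$ at which $\Phi'$ vanishes, and suppose that no iterate of $\Phi$ is constant. Let $p_n$ be the order that Taylor expansion gives for $n$ consecutive steps. We prove that $p_\infty=\lim p_n^{1/n}$ is finite and is the exact R-order of convergence from almost every starting point near $\gamma$, in every dimension $N$. For these starting points, the geometric means of the computational orders COC and ACOC tend to $p_\infty$. The COC and ACOC themselves tend to $p_1$ almost everywhere near $\gamma$ if and only if the leading term of the error equation is not nilpotent. As an application, a three-step Jarratt-like scheme is shown to have order $(3+\sqrt{61})/2$ on an explicit polynomial system.

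**Keywords:** order of convergence; COC; ACOC; Jarratt-like scheme; local convergence; superattracting fixed point

**MSC:** 65H10; 32H50; 41A25

## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be open and let $H:\Omega\to\mathbb R^N$ be real analytic. We consider schemes $x_{n+1}=\Phi(x_n)$ for a solution $\gamma$ of

$$H(x)=0\tag{1}$$

at which $H'(\gamma)$ is invertible. An example is the multi-step Jarratt-like scheme of Ahmad et al. [1]. For $m\ge3$, $J=H'(x_n)$ and $k=3,\dots,m-1$, it reads

$$\begin{cases}
y_1=x_n-J^{-1}H(x_n),\qquad y_2=y_1-3J^{-1}H(y_1),\qquad M=J^{-1}H'(y_2),\\
y_3=y_1-\left(\tfrac74I-\tfrac12M-\tfrac14M^2\right)J^{-1}H(y_1),\\
y_{k+1}=y_k-(2I-M)J^{-1}H(y_k),\qquad x_{n+1}=y_m.
\end{cases}\tag{2}$$

Argyros et al. [2] studied the local convergence of (2) under conditions on $H'$ alone. They left the order to be measured by the Computational Order of Convergence (COC) [3] or its approximate version (ACOC) [4]. With $\ell_n=-\ln\|x_n-\gamma\|$ and $\beta_n=\|x_n-x_{n-1}\|$, these are

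$$a_n=\frac{\ell_{n+1}-\ell_n}{\ell_n-\ell_{n-1}},\qquad b_n=\frac{\ln(\beta_{n+1}/\beta_n)}{\ln(\beta_n/\beta_{n-1})}.\tag{3}$$

This common practice presupposes that the iterates have an order, that the order does not depend on the starting point, and that it agrees with Taylor expansion.

Write the error equation as $\Phi(\gamma+e)-\gamma=P(e)+O(\|e\|^{p+1})$, where $P\not\equiv0$ is homogeneous of degree $p\ge2$. If $P$ has no real zero other than $0$, then $\ell_{n+1}=p\ell_n+O(1)$ and the practice is justified. This always happens for $N=1$. For systems, however, $P$ may have other zeros. The first term in the expansion of (2) vanishes on a real line for every system (Proposition 1).

As an illustration, consider

$$H(s,t)=(s+t^2,\ t+s^3),\qquad\gamma=0.\tag{4}$$

Here scheme (2) with $m=3$ has $p=5$, but almost all of its sequences near $\gamma$ converge with order $5.405\ldots$. Newton's method has $p=2$, but on an open set of starting points its COC alternates forever between values near $4$ and near $3/2$.

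To identify the true order, let $p_n$ be the order of vanishing of $\Phi^n-\gamma$ at $\gamma$, where $\Phi^n$ is the $n$th iterate. Since $p_{n+j}\ge p_np_j$, the limit

$$p_\infty=\lim_{n\to\infty}p_n^{1/n}=\sup_np_n^{1/n}\tag{5}$$

exists in $[2,\infty]$. The Schwarz lemma shows that the R-order [5] is at least $p_\infty$. The difficulty is the opposite inequality, because the leading coefficients of $\Phi^n$ could be extremely small without being zero.

Our main result, Theorem 1, applies to every analytic $\Phi$ with $\Phi(\gamma)=\gamma$, $\Phi'(\gamma)=0$ and no constant iterate. It states that $p_\infty$ is finite and that $\ell_n^{1/n}\to p_\infty$ for almost every $x_0$ near $\gamma$. Theorem 2 determines when the COC and ACOC tend to $p$ almost everywhere.

The relations between (3) and other definitions of order are well understood for a given sequence [6,7], but they do not say which sequences a scheme produces. The recent order barriers [8,9] primarily concern a single step.

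The closest earlier work is in complex dynamics. For $N=2$ and $\det\Phi'\not\equiv0$, Favre and Jonsson [10] proved that $p_\infty$, their asymptotic attraction rate, is a quadratic integer. They also obtained normal forms after blow-ups and a plurisubharmonic function $u$ with $u\circ\Phi=p_\infty u$. In that setting their results are finer than Theorem 1. Their method and its extension to singular surfaces [11] are two-dimensional. For $N\ge3$, as far as we know, it was not known in general that even one starting point has order $p_\infty$.

We borrow three ideas. Images of small balls were controlled through multiplicities and invariant subvarieties in [12,13]. The density argument in Lemma 4 is modeled on [14]. Theorem 2 adapts the Green function construction of [15,16].

Section 2 contains the results and their proofs, Section 3 the examples, and Section 4 the conclusions.

## 2. Analysis

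We use the following conditions (C).

**(C₁)** $\Phi$ is a real analytic map from a neighborhood of $\gamma\in\mathbb R^N$ into $\mathbb R^N$.

**(C₂)** $\Phi(\gamma)=\gamma$ and $\Phi'(\gamma)=0$.

**(C₃)** $\Phi^N$ is not constant near $\gamma$.

For $H$ as in Section 1, Newton's method and scheme (2) satisfy (C₁) and (C₂). If (C₃) fails, every nearby starting point reaches $\gamma$ in $N$ steps.

Translate so that $\gamma=0$. Let $B(x,r)$ and $B[x,r]$ be the open and closed complex Euclidean balls. Choose $\rho\in(0,1)$ so that $\Phi$ extends holomorphically to $B(0,\rho)$ and satisfies there

$$\|\Phi(z)\|\le\tfrac14\|z\|,\qquad\|\Phi(z)\|\le C_0\|z\|^p.\tag{6}$$

Set $B_0=B(0,\rho)\cap\mathbb R^N$.

**Theorem 1.** *Suppose that conditions (C) hold. Then $p_\infty<\infty$, and $\liminf\ell_n^{1/n}\ge p_\infty$ for every $x_0\in B_0$. For Lebesgue almost every $x_0\in B_0$, no iterate equals $\gamma$ and*

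$$\lim_{n\to\infty}\ell_n^{1/n}=\lim_{n\to\infty}(a_1\cdots a_n)^{1/n}=\lim_{n\to\infty}(b_2\cdots b_n)^{1/n}=p_\infty.\tag{7}$$

*In particular, for these starting points $p_\infty$ is the only possible limit of the COC or the ACOC.*

The main task is to bound the positive nondecreasing sequence

$$M_n=-\ln\max_{B[0,\rho/2]}\|\Phi^n\|.$$

We restrict $\Phi$ to a smallest invariant analytic germ on which the rate (5) is unchanged. On that germ we follow small discs that avoid a fixed hypersurface. The loss of radius is governed by certain multiplicities, and minimality prevents these from growing at a rate above $p_\infty$.

Besides standard local analytic geometry, we need three known facts. In a local ring with maximal ideal $\mathfrak m$, write $\operatorname{ord}f=\sup\{k:f\in\mathfrak m^k\}$.

**(F₁)** (Izumi and Rees [17–19].) Let $R$ be a complex analytic local domain of dimension $d\ge1$. Let $\nu$ be a discrete valuation of its fraction field that is nonnegative on $R$, is positive on $\mathfrak m$, and has a residue field of transcendence degree $d-1$ over $\mathbb C$. Then $\nu\le C\operatorname{ord}$ on $R\setminus\{0\}$ for some constant $C$.

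**(F₂)** (Polynomial boundedness of $\mathbb R_{\rm an}$ [20].) Let $\kappa(t)>0$, $0<t<1$, be defined by a first-order formula involving polynomials and restrictions of analytic functions to compact balls. Then $\kappa(t)>t^L$ for some integer $L\ge2$ and all small $t$.

**(F₃)** (See [21].) The negative plurisubharmonic (psh) functions on $B(0,\rho)$ with maximum $-1$ on $B[0,\rho/2]$ form a bounded set in $L^1_{\rm loc}$. A decreasing limit of psh functions is psh or identically $-\infty$. If $u\not\equiv-\infty$ is psh, then $\{u=-\infty\}\cap\mathbb R^N$ has measure zero. (Polar sets in $\mathbb C$ have zero length, and the last assertion follows by induction on $N$ and Fubini's theorem.)

We now introduce the invariant germs. Let $\mathcal O$ be the ring of convergent power series at $0\in\mathbb C^N$, let $\mathfrak m$ be its maximal ideal, and put $\varphi(f)=f\circ\Phi$. A prime ideal $\mathfrak p\ne\mathfrak m$ is *periodic* if $\varphi^{-q}(\mathfrak p)=\mathfrak p$ for some $q\ge1$, and *fixed* if this holds with $q=1$. For a periodic prime, put

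$$p_n(\mathfrak p)=\sup\{k:\varphi^n(\mathfrak m)\subset\mathfrak m^k+\mathfrak p\}\ \ge p_n.$$

Along multiples of $q$, these numbers are finite by Krull's intersection theorem, and they are supermultiplicative. Hence

$$p_\infty(\mathfrak p):=\lim_{k\to\infty}p_{qk}(\mathfrak p)^{1/(qk)}=\sup_kp_{qk}(\mathfrak p)^{1/(qk)}\ \ge p_\infty.$$

In Lemmas 1–4, $\mathfrak p$ is a fixed prime, $R=\mathcal O/\mathfrak p$, and $Z$ is the corresponding irreducible germ, of dimension $d\ge1$. Thus $\Phi(Z)\subset Z$, and $\varphi$ is injective on $R$. Orders are taken in $R$.

Choose a linear projection $\pi:\mathbb C^N\to\mathbb C^d$ that makes $R$ a finite extension of the ring $R_0$ of convergent power series in $d$ variables. The order valuation of $R_0$ has finitely many extensions to the fraction field of $R$. Since $R$ is finite over $R_0$, each of them satisfies the hypotheses of (F₁). Let $\nu$ be one of them, rescaled to take integer values.

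For $f\in R\setminus\{0\}$, the field norm $\operatorname{Nm}f$ lies in $R_0$, because $R_0$ is normal. It lies in $fR$ by the Cayley–Hamilton theorem. Its order in $R_0$ is at most the degree of the field extension times the largest value that the extended valuations take at $f$. Therefore, with $C$ independent of $f$,

$$\operatorname{ord}f\le\nu(f)\le C\operatorname{ord}f,\qquad\operatorname{ord}_{R_0}\operatorname{Nm}f\le C\nu(f).\tag{8}$$

For $x\in Z$, we call $D(x,r)=Z\cap B(x,r)$ a *disc*. The map $\Phi|_Z$ need not have rank $d$ anywhere, even though $\varphi$ is injective. For this reason we compare discs only after applying a fixed iterate $\Psi$.

**Lemma 1.** *There are an iterate $\Psi=\Phi^{k_0}$, $k_0\ge1$, and $h\in\mathfrak m^2\setminus\mathfrak p$ such that, for $x\in Z$ near $0$ and $0<r\le|h(x)|$,*

$$\pi(D(x,r))\supset B(\pi x,|h(x)|r),\qquad\Psi\big(D(\Phi x,|h(x)|r)\big)\subset\Phi\Psi(D(x,r)).\tag{9}$$

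**Proof.** Represent $Z$ in a closed ball $B[0,2\varepsilon]$ so small that $\Phi(Z)\subset Z$. The generic rank of $\Phi^k|_Z$ does not increase with $k$. Choose $k_0\ge1$ such that $\Psi$ and $\Psi\Phi=\Phi\Psi$ have the same generic rank on $Z$.

Consider the points where $Z$ is singular, or $\pi|_Z$ is not locally biholomorphic, or one of $\Psi|_Z$ and $\Psi\Phi|_Z$ has less than its generic rank. They lie in a proper analytic subgerm of $Z$. After decreasing $\varepsilon$, they are therefore zeros of some $h_0\in\mathfrak m\setminus\mathfrak p$. Put $h_1=h_0\varphi(h_0)$. Since $\mathfrak p$ is a fixed prime, $h_1\notin\mathfrak p$.

Call $\kappa\in(0,\varepsilon]$ *good at $x$* if both inclusions (9) hold for all $0<r\le\kappa$, with $\kappa$ in place of $|h(x)|$. Any smaller positive number is then good as well.

Let $x\in Z$, $\|x\|\le\varepsilon$ and $h_1(x)\ne0$. By the constant rank theorem, $\Psi$ maps a neighborhood of $\Phi x$ in $Z$ onto an embedded submanifold $\Sigma$. Near $x$, the map $\Psi\Phi|_Z$ takes values in $\Sigma$ and has rank $\dim\Sigma$, so it is a submersion into $\Sigma$. Hence there is $c>0$ such that

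$$\Psi\Phi(D(x',r))\supset\Sigma\cap B(\Psi\Phi x',cr)$$

for all $x'\in Z$ near $x$ and all small $r$, uniformly in $x'$. Also, $\Psi$ is Lipschitz and $\pi|_Z$ is biholomorphic near $x$. It follows that a single $\kappa$ is good at all points of $Z$ near $x$.

Let $\kappa(t)$ be the supremum of the numbers that are good at every point of the compact set $\{x\in Z:\|x\|\le\varepsilon,\ |h_1(x)|\ge t\}$. By compactness, $\kappa(t)>0$. By (F₂), $\kappa(t)>t^L$ for small $t$. Take $h=h_1^L$. $\square$

We work so close to $0$ that $|h(x)|\le\|x\|\le1/2$. A disc $D(x,r)$ is *admissible* if $0<r\le|h(x)|$. Such a disc lies in $B(0,2\|x\|)$. Define

$$f_j=\prod_{l=0}^j\varphi^l(h),\qquad A_j=\nu(f_j)=\sum_{l=0}^j\nu(\varphi^lh).\tag{10}$$

The numbers $A_j$ are finite, because $\varphi$ is injective on $R$.

**Lemma 2.** *There are constants $C_1,C_2$, independent of $f$ and $j$, with the following properties.*

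*(i) Let $f\in\mathfrak m\setminus\mathfrak p$. Every admissible disc with center sufficiently near $0$, depending on $f$, satisfies*

$$\sup_{D(x,r/2)}|f|>r^{C_1\nu(f)}.\tag{11}$$

*(ii) Let $j\ge1$. For every admissible disc $D=D(x,r)$ with center sufficiently near $0$, depending on $j$, there is an admissible disc $D^+=D(x^+,r^+)$ with*

$$\|x^+\|\le\|x\|,\qquad r^+\ge r^{C_2A_j},\qquad\Psi(D^+)\subset\Phi^j\Psi(D).\tag{12}$$

**Proof.** (i) Let $g=\operatorname{Nm}f$ and $k=\operatorname{ord}_{R_0}g$. Since $g\in fR$, we have $|g\circ\pi|\le C_f|f|$ on $Z$ near $0$. Some partial derivative of $g$ of order $k$ is bounded away from zero near $0$. By (9), $\pi(D(x,r/2))$ contains $B(\pi x,r^2/2)$. Cauchy's estimate on this ball gives

$$\sup_{D(x,r/2)}|f|\ge c_fr^{2k},\qquad c_f>0.$$

Since $r\le\|x\|$, the right side exceeds $r^{2k+1}$ when $x$ is near $0$. Finally, $2k+1\le(2C+1)\nu(f)$ by (8).

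(ii) By (i), there is $x'\in D(x,r/2)$ with $\tau:=|f_j(x')|>r^{C_1A_j}$. Put

$$x'_l=\Phi^l(x'),\qquad r_0=\tau r/2,\qquad r_{l+1}=|h(x'_l)|r_l.$$

For $0\le l\le j$ we have $0<r_l\le\tau\le|h(x'_l)|$. Thus the discs $D_l=D(x'_l,r_l)$ are admissible, and $D_0\subset D$. By (9), $\Psi(D_{l+1})\subset\Phi\Psi(D_l)$ for $l<j$. Hence $\Psi(D_j)\subset\Phi^j\Psi(D)$. Moreover,

$$r_j\ge\tau^2r/2\ge r^{(2C_1+2)A_j},$$

and $\|x'_j\|\le\|x\|$ by (6). Take $D^+=D_j$. $\square$

**Lemma 3.** *There is a constant $\Lambda$ such that $A_{n+1}\le\Lambda A_n$ for all $n$. Moreover,*

$$\limsup_{n\to\infty}M_n^{1/n}\le\liminf_{j\to\infty}A_j^{1/j}.$$

**Proof.** Put $F=h\circ\Psi\in\mathfrak m\setminus\mathfrak p$. By curve selection, there is an analytic arc in $Z$, issuing from $0$, on which $h\not\equiv0$. Near $0$ on this arc, $|h(x)|\ge\|x\|^{C_3}$ for some $C_3$.

Fix $j\ge1$, let $x\to0$ along the arc, and apply Lemma 2 to $D=D(x,|h(x)|)$. We obtain

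$$\sup_D|\varphi^{j+k_0}h|=\sup_{\Phi^j\Psi(D)}|h|\ge\sup_{D^+}|F|\ge\|x\|^{C_1C_2C_3\nu(F)A_j}.$$

The left side is $O(\|x\|^k)$ with $k=\operatorname{ord}(\varphi^{j+k_0}h)$. Comparing exponents and using (8), we get

$$A_{j+k_0}-A_{j+k_0-1}=\nu(\varphi^{j+k_0}h)\le C_4A_j\le C_4A_{j+k_0-1},$$

where $C_4$ does not depend on $j$. This proves the first assertion.

Again fix $j$. Choose an admissible disc $D_0\subset B(0,\rho/2)$ with center sufficiently near $0$, and put $D_{i+1}=D_i^+$. The construction continues indefinitely, because the norms of the centers do not increase. By (12), the radii satisfy $r_i\ge r_0^{(C_2A_j)^i}$, and $\Psi(D_i)\subset\Phi^{ij}\Psi(D_0)$. Since $|h(z)|\le\|z\|$, estimate (11) gives

$$\sup_{D_0}\|\Phi^{ij+k_0}\|\ge\sup_{D_i}|F|\ge r_i^{C_1\nu(F)}.$$

Thus $M_{ij+k_0}=O((C_2A_j)^i)$ as $i\to\infty$. Since $M_n$ is nondecreasing, $\limsup M_n^{1/n}\le(C_2A_j)^{1/j}$. Now let $j\to\infty$. $\square$

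In particular, $p_n\le p_n(\mathfrak p)\le\nu(\varphi^nh)\le A_0\Lambda^n$. So $p_\infty$ is finite as soon as a fixed prime exists.

**Lemma 4.** *Suppose that $p_\infty(\mathfrak p)=p_\infty$, and that $p_\infty(\mathfrak q)>p_\infty$ for every periodic prime $\mathfrak q\supsetneq\mathfrak p$. Then $\liminf A_n^{1/n}\le p_\infty$.*

**Proof.** Suppose not. Then there are $\mu>\theta>p_\infty\ge2$ with $A_n\ge\mu^n$ for all large $n$. Consider the valuations $v_n=\nu\circ\varphi^n$ on $R$, and put $w_n=\min_{f\in\mathfrak m}v_n(f)$. By (8),

$$p_n(\mathfrak p)\le w_n\le Cp_n(\mathfrak p)\le Cp_\infty^n,\qquad\ln w_n=n\ln p_\infty+o(n).\tag{13}$$

Let $S_0=\{n\ge1:A_n\ge2A_{n-1}\}$. Lemma 3 gives $A_n\le A_02^n\Lambda^{|S_0\cap[1,n]|}$. Since $\mu>2$, the set $S_0$ has positive upper density. For large $n\in S_0$,

$$v_n(h)=A_n-A_{n-1}\ge\mu^n/2.$$

For an infinite set $S$ of nonnegative integers, define

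$$I(S)=\{f\in R:\ v_n(f)/\theta^n\to\infty\text{ as }n\to\infty\text{ in }S\}.$$

This is a proper ideal, and $I(S)\neq\mathfrak m$ by (13). It can only grow when $S$ shrinks. Furthermore, $I(S+q)=\varphi^{-q}(I(S))$ and $h\in I(S_0)$.

Since $R$ is Noetherian, among the subsets of $S_0$ of positive upper density there is one, $S$, for which $\mathfrak q=I(S)$ is maximal. Let $\sigma>0$ be its upper density. Then $h\in\mathfrak q$, and

$$I(S')=\mathfrak q\quad\text{for every }S'\subset S\text{ of positive upper density}.\tag{14}$$

*The ideal $\mathfrak q$ is prime.* Let $fg\in\mathfrak q$. After interchanging $f$ and $g$ if necessary, the set $S'=\{n\in S:v_n(f)\ge v_n(g)\}$ has positive upper density. On this set $v_n(f)\ge v_n(fg)/2$. Hence $f\in I(S')=\mathfrak q$.

*The ideal $\mathfrak q$ is periodic.* Along a sequence of intervals $[0,K]$ that realizes $\sigma$, every translate of $S$ has density $\sigma$. Among more than $1/\sigma$ translates, the pairwise intersections therefore cannot all have density zero. So $S'=S\cap(S+q)$ has positive upper density for some $q\ge1$. Both $S'$ and $S'-q$ lie in $S$. By (14),

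$$\mathfrak q=I(S')=\varphi^{-q}(I(S'-q))=\varphi^{-q}(\mathfrak q).$$

Identify $\mathfrak q$ with its preimage in $\mathcal O$. It is a periodic prime that contains $\mathfrak p$ and $h$. By hypothesis, $p_\infty(\mathfrak q)>p_\infty$.

Now fix a positive multiple $j$ of $q$. In $R$ we have $\varphi^j(\mathfrak m)\subset\mathfrak m^{p_j(\mathfrak p)}$, and hence

$$w_{n+j}\ge p_j(\mathfrak p)w_n\qquad\text{for all }n.$$

We also have $\varphi^j(\mathfrak m)\subset\mathfrak m^{p_j(\mathfrak q)}+\mathfrak q$. The ideal $\mathfrak q$ is finitely generated, so $\min_{f\in\mathfrak q}v_n(f)/w_n\to\infty$ along $S$, by (13). Hence

$$w_{n+j}\ge p_j(\mathfrak q)w_n\qquad\text{for all large }n\in S.$$

On the other hand, (13) gives $\sum_{n<K}\ln(w_{n+j}/w_n)=jK\ln p_\infty+o(K)$. Divide by $K$ and let $K\to\infty$ along a sequence that realizes $\sigma$. We obtain

$$j\ln p_\infty\ge(1-\sigma)\ln p_j(\mathfrak p)+\sigma\ln p_j(\mathfrak q).$$

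Dividing by $j$ and letting $j\to\infty$ yields $p_\infty(\mathfrak q)\le p_\infty$, a contradiction. $\square$

**Proof of Theorem 1.** The primes $\ker\varphi^n$ increase with $n$, and $\ker\varphi^{n+1}=\varphi^{-1}(\ker\varphi^n)$. Since $\dim\mathcal O=N$, the chain is stationary from $n=N$ on. By (C₃), $\mathfrak p_0=\ker\varphi^N$ differs from $\mathfrak m$, so it is a fixed prime. Consequently $p_\infty<\infty$.

Applying $\varphi^N$ to the inclusion that defines $p_n(\mathfrak p_0)$ shows that $p_n(\mathfrak p_0)\le p_{n+N}$. Hence $p_\infty(\mathfrak p_0)=p_\infty$. We can therefore choose $\mathfrak p$ maximal among the periodic primes with $p_\infty(\mathfrak p)=p_\infty$. Let $q$ be a period of $\mathfrak p$.

Replacing $\Phi$ by $\Phi^q$ makes $\mathfrak p$ fixed, leaves the set of periodic primes unchanged, and raises all rates to the power $q$. Lemmas 3 and 4, applied to $\Phi^q$, give $\limsup M_{qn}^{1/n}\le p_\infty^q$. By monotonicity,

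$$\limsup_{n\to\infty}M_n^{1/n}\le p_\infty.\tag{15}$$

Consider the series of negative psh functions

$$u=\sum_{n\ge1}\frac{\ln\|\Phi^n\|}{n^2M_n}.$$

By (F₃), it converges in $L^1_{\rm loc}$ to a psh function, which is finite at almost every $x_0\in B_0$. At such a point, $\ell_n\le|u(x_0)|n^2M_n<\infty$. By (15), $\limsup\ell_n^{1/n}\le p_\infty$.

For every $x_0\in B_0$, the Schwarz lemma gives

$$\ell_n\ge p_n\ln(\rho/\|x_0\|).\tag{16}$$

Thus $\liminf\ell_n^{1/n}\ge p_\infty$.

Finally, consider any sequence of iterates in $B_0$ that never reaches $0$, and put $\Delta_n=\ell_{n+1}-\ell_n$. By (6), the numbers $\Delta_n$ and $\ln(\beta_n/\beta_{n+1})$ are positive, and

$$\tfrac12\ell_{n+1}-O(1)\le\Delta_n\le\ell_{n+1},\qquad\ln(\beta_n/\beta_{n+1})=\Delta_{n-1}+O(1).\tag{17}$$

The products in (7) telescope to $\Delta_n/\Delta_0$ and $\ln(\beta_n/\beta_{n+1})/\ln(\beta_1/\beta_2)$. Hence the three sequences in (7) have the same lower limit and the same upper limit. $\square$

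**Remark 1.** Suppose that $\Phi'(\gamma)$ is only nilpotent and that no iterate of $\Phi$ is constant. Then Theorem 1 applies to $\Phi^N$. Since $\ell_{n+1}\ge\ell_n-O(1)$, it still follows that $\ell_n^{1/n}\to p_\infty$ almost everywhere near $\gamma$. This covers analytic schemes with memory whose state map has a nilpotent derivative, such as the scalar secant method.

The next result gives a finite test, in terms of the $N$th iterate $P^N$ of the leading form $P$.

**Theorem 2.** *Suppose that conditions (C) hold.*

*(i) If $P^N\not\equiv0$, then for almost every $x_0\in B_0$ the sequence $\ell_n/p^n$ has a finite positive limit, and $a_n\to p$, $b_n\to p$.*

*(ii) If $P^N\equiv0$, then $p_\infty\ge(p^N+1)^{1/N}>p$, and there is no $x_0\in B_0$ for which $a_n\to p$ or $b_n\to p$.*

**Proof.** The Taylor series of $\Phi^n$ has no terms of degree below $p^n$, and its term of degree $p^n$ is $P^n$. In case (ii) we therefore have $p_N\ge p^N+1$. The assertions follow from (5), (16) and the last paragraph of the preceding proof.

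For (i), let $V_n$ be the Zariski closure of $P^n(\mathbb C^N)$. These irreducible varieties decrease, and $V_{n+1}$ is the closure of $P(V_n)$. Counting dimensions gives $V_N=V_{N+1}$.

By Chevalley's theorem, $P^{N+1}(\mathbb C^N)$ contains a nonempty Zariski open subset of $V_N$. Its preimage under $P^N$ is a nonempty open set, which is covered by the closed sets

$$\{z:P^N(z)\in P^{N+1}(B[0,L])\},\qquad L=1,2,\dots$$

By Baire's theorem, one of these sets contains a ball $B'$. Hence $P^n(B')\subset P^{n+1}(B[0,L])$ for all $n\ge N$.

Put $\lambda_n=\ln\max_{\|z\|\le1}\|P^n(z)\|$. Dilating a complex ball by a factor $c\ge1$ multiplies the maximum of a polynomial of degree $k$ by at most $c^k$. Choose $c$ so that the dilate of $B'$ contains the unit ball. Then

$$\lambda_n\le p^n\ln c+p^{n+1}\ln L+\lambda_{n+1}\qquad(n\ge N).$$

Since $\lambda_N$ is finite, summation gives $\lambda_n\ge-C'p^n$. Cauchy's estimate for the homogeneous term $P^n$ of $\Phi^n$ then gives $M_n\le C''p^n$.

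By (6), the psh functions

$$G_n=p^{-n}\Big(\ln\|\Phi^n\|+\frac{\ln C_0}{p-1}\Big)$$

decrease to a limit $G$. For a suitable constant $c'$, the sets $\{G_n\ge-c'\}\cap B[0,\rho/2]$ are nonempty, compact and nested. Thus $G\not\equiv-\infty$. By (F₃), $\ell_n/p^n\to-G(x_0)<\infty$ for almost every $x_0\in B_0$. The limit is positive by (16). Now (3) and (17) give $a_n\to p$ and $b_n\to p$. $\square$

To apply these results to scheme (2), put

$$L_uv=\tfrac12H'(\gamma)^{-1}H''(\gamma)(u,v),\qquad Q(e)=L_ee,\qquad T(e)=L_e^2-L_{Q(e)}.$$

**Proposition 1.** *Let $H$ be analytic near $\gamma=0$, with $H(0)=0$ and $H'(0)$ invertible. Then scheme (2) satisfies*

$$\Phi(e)=5\cdot4^{m-3}\,T(e)^{m-2}Q(e)+O(\|e\|^{2m-1}),\tag{18}$$

*and the displayed homogeneous term vanishes at some real $e\ne0$.*

**Proof.** Multiplying $H$ by $H'(0)^{-1}$ does not change the scheme, so assume that $H'(0)=I$. Put $W=I-M$. Then $J^{-1}=(I-W)H'(y_2)^{-1}$, and (2) becomes

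$$\begin{aligned}y_3&=y_1-\left(I-\tfrac54W^2+\tfrac14W^3\right)H'(y_2)^{-1}H(y_1),\\y_{k+1}&=y_k-(I-W^2)H'(y_2)^{-1}H(y_k).\end{aligned}\tag{19}$$

Write $O_k$ for $O(\|e\|^k)$. We have $y_1=Q(e)+O_3$ and $y_2=-2Q(e)+O_3$. Hence

$$H'(y_2)^{-1}=I+4L_{Q(e)}+O_3,\qquad W^2=4L_e^2+O_3,\qquad H(y_1)=(I+L_{Q(e)}+O_3)y_1.$$

Substitution in (19) gives $y_3=(5T(e)+O_3)y_1$, and then $y_{k+1}=(4T(e)+O_3)y_k$. This proves (18).

Since $T(e)e=0$, it suffices to find $e\ne0$ with $Q(e)\in\mathbb Re$. This is trivial if $N=1$ or if $Q$ has a zero on the unit sphere. Otherwise $Q/\|Q\|$ is an even self-map of the sphere, so it has even degree. It is therefore not homotopic to the antipodal map, and so it has a fixed point. $\square$

## 3. Applications

The first two examples determine the order of scheme (2). The others show the limits of Theorems 1 and 2.

**Example 1.** Let $N=2$, let $\varepsilon_1,\varepsilon_2$ be the standard basis, and suppose that $K=L_{\varepsilon_1}L_{\varepsilon_2}-L_{\varepsilon_2}L_{\varepsilon_1}$ is invertible. For instance, $H(s,t)=(s+t^2,t+s^2)$ gives $K=\operatorname{diag}(-1,1)$. We have

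$$T(e)v=(L_eL_v-L_vL_e)e=\det(e,v)Ke.$$

So the term in (18) equals $g(e)Ke$, where

$$g(e)=5\cdot4^{m-3}\det(e,Q(e))\det(e,Ke)^{m-3}.$$

The form $\det(e,Ke)$ is not identically zero, because $K$ is nonzero and has trace zero. If $\det(e,Q(e))$ vanished identically, then $Q(e)=l(e)e$ for a linear form $l$, and $K$ would have rank at most one. Thus $g\not\equiv0$, $p=2m-2$, and

$$P^2(e)=g(e)^pg(Ke)K^2e\not\equiv0.$$

By Theorem 2, the COC and ACOC tend to $2m-2$ from almost every nearby starting point. This is below the order $3m-4$ reported in [1]. The proof of Proposition 1 does give order at least $3m-4$ when $T\equiv0$, as is the case for a single equation.

**Example 2.** Apply (2) with $m=3$ to system (4). For $st\ne0$, put $\xi=s^3/t$ and $\eta=t^2/s$, and express all vectors in the basis $(t^2,0),(0,s^3)$. Then $H$ becomes $(u,v)\mapsto(u+\xi^2v^2,\ v+\eta^3u^3)$, and

$$J=\begin{pmatrix}1&2\xi\\3\eta&1\end{pmatrix},\qquad y_1=J^{-1}\begin{pmatrix}1\\2\end{pmatrix}.\tag{20}$$

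At $\xi=\eta=0$ we have $y_2=(-2,-4)$. Up to terms of degree at least three in $(\xi,\eta)$, we get $W^2=6\xi\eta I$ and $H'(y_2)^{-1}H(y_1)=y_1+(20\xi^2,0)$. By (19), in the original coordinates,

$$\Phi(s,t)=\Big(t^2\big(\tfrac{15}2\xi\eta-20\xi^2+R_1\big),\ \ s^3\big(15\xi\eta+R_2\big)\Big).$$

Here $R_1,R_2$ are rational functions of $(\xi,\eta)$ that are regular at the origin and vanish there to order at least three.

Let $\sigma_n,\tau_n$ be the orders of the two components of $\Phi^n$. Since $\xi\eta$ and $\eta^3$ are distinct monomials of degree three in $(s,t)$, and all other terms in the brackets have higher degree, $(\sigma_1,\tau_1)=(5,6)$.

Suppose that $\sigma_n<\tau_n\le6\sigma_n/5$. After substitution of $\Phi^n$, the quantities $\xi$ and $\eta$ have orders $\alpha=3\sigma_n-\tau_n$ and $\beta=2\tau_n-\sigma_n$, with $0<\beta<\alpha<2\beta$. Thus $\xi\eta$ is the only term of lowest order in each bracket, and

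$$\sigma_{n+1}=2\sigma_n+3\tau_n,\qquad\tau_{n+1}=5\sigma_n+\tau_n.$$

This recurrence preserves the assumed inequalities. Hence $p_n=\sigma_n=5,\ 28,\ 149,\ 811,\dots$, and $p_\infty$ is the positive root of $\lambda^2-3\lambda-13$. By Theorem 1, the order from almost every nearby starting point is exactly

$$p_\infty=\frac{3+\sqrt{61}}2=5.405\ldots$$

**Example 3.** The geometric means in (7) cannot be replaced by the COC itself. For Newton's method on (4), formula (20) gives

$$\Phi(s,t)=\big(t^2(1+O(|\xi|+|\eta|)),\ s^3(2+O(|\xi|+|\eta|))\big).$$

Hence $p_{2k}=6^k$ and $p_\infty=\sqrt6$.

Suppose that $-\ln|s_0|$ and $-\ln|t_0|$ both lie within $1$ of a large number $c$. By induction, $\xi$ and $\eta$ remain small, and each step maps these two logarithms by $(\sigma,\tau)\mapsto(2\tau,3\sigma)+O(1)$. Therefore

$$\ell_{2k}=6^k(c+O(1)),\qquad\ell_{2k+1}=2\cdot6^k(c+O(1)),$$

uniformly in $k$ and $c$. On this open set of starting points, the COC alternates between $4+O(1/c)$ and $3/2+O(1/c)$.

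**Example 4.** The exceptional set in Theorem 2(i) can be residual. Identify $\mathbb R^2$ with $\mathbb C$, let $\alpha/\pi$ be irrational, and apply Newton's method to

$$H(z)=z+P(z),\qquad P(z)=e^{i\alpha}z\operatorname{Re}z.$$

Then $\Phi(z)=H'(z)^{-1}P(z)$ and $P^2\not\equiv0$. So the COC tends to $2$ almost everywhere near $0$.

Write $z=re^{i\vartheta}$ with $r$ real. The iteration lifts to an analytic map

$$(r,\vartheta)\mapsto\big(r^2\cos\vartheta\,(1+O(r)),\ \vartheta+\alpha+O(r)\big).$$

For small complex $r$ and $|\operatorname{Im}\vartheta|<1$, the functions $\vartheta_n-n\alpha$ converge uniformly. The limit is analytic and equals $\vartheta$ at $r=0$, so it is not constant on any real open set. On every small disc of nonzero starting points, the values of $\vartheta_n-n\alpha$ therefore cover a fixed interval for all large $n$. Since $\alpha/\pi$ is irrational, the disc contains a point with $\cos\vartheta_n=0$ for some $n$. The iteration from that point terminates.

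Each set $\{x_0:x_L=0\}$ is closed and nowhere dense, since $\Phi^L\not\equiv0$. So points that terminate only after step $L$ are dense. Consequently, the open sets

$$\{x_0:\ \|x_{n+1}\|<\|x_n\|^L\text{ for some }n\ge L\},\qquad L=1,2,\dots,$$

are dense near $0$. Their intersection, with the terminating points removed, is residual. On it $\limsup a_n=\infty$, because $a_n\ge\ell_{n+1}/\ell_n-1$.

**Example 5.** Theorem 1 does not extend to Banach spaces. On the space of square-summable sequences, let

$$\Phi(u)=(0,\ c_1u_1^2,\ c_2u_2^2,\dots),\qquad c_i=\exp(-3^i).$$

Each $\Phi^n$ is a nonzero homogeneous polynomial of degree $2^n$, so $p_\infty=2$. The first $n$ coordinates of $x_n$ vanish, and hence $\|x_{n+1}\|\le c_{n+1}\|x_n\|^2$. Thus $\ell_n\ge3^n$ for $n\ge1$ and every starting point in the unit ball.

## 4. Conclusions

Under conditions (C), a scheme in $\mathbb R^N$ has one exact R-order from almost every starting point near the solution. This order is the Taylor series rate $p_\infty$, which may exceed the one-step order and may be irrational. The geometric means of the COC and ACOC recover it almost everywhere. The COC and ACOC themselves recover the one-step order almost everywhere exactly when $P^N\not\equiv0$.

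The proofs use analyticity and finite dimension, and Example 5 shows that the latter cannot be dropped. We have not treated schemes that are only smooth. For $P^N\equiv0$, we have not determined when the COC converges without averaging.
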